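# ON THE OPTIMAL COMPLEXITY OF BROADCAST INCREMENTAL ALGORITHMS WITH SEVERAL STRONGLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ smooth, strongly convex objectives over the common fixed points of nonexpansive mappings held by the users of a network. The task is to find, for every convex combination of the objectives, a point with fixed point residual at most $\varepsilon$ and value at most $\delta$ above the optimum. We determine the worst-case number of rounds for normalized data, fixed $m$, a fixed bound $\kappa\ge2$ on the condition number, unrestricted dimension and small $\delta$. With at least two users and $\varepsilon^2\le\delta$, its order is $\varepsilon^{-2}$ for $m\le3$ and $\varepsilon^{-2}\delta^{-(m-3)/2}$ for $m\ge3$. Thus all weightings of up to three objectives together cost only a constant factor more than one objective. With one user, $m\ge2$ and $\varepsilon\le\delta$, the order is $\varepsilon^{-1}\delta^{-(m-1)/2}$. The algorithms are deterministic, and the lower bounds hold for randomized methods. The question arises from an algorithm of Liu, Petruşel, Qin and Yao, whose iterates, as we show, can wander along an arc of weighted minimizers.

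**Key Words and Phrases:** Nonexpansive mapping, broadcast incremental algorithm, Pareto front, lower bound, space-filling curve.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 90C29, 68Q17.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Each user $i\in\{0,1,\dots,I\}$ of a network holds a nonexpansive mapping $\mathcal S^{(i)}:\mathcal H\to\mathcal H$ and differentiable functions $\mathcal F^{(i)}_1,\dots,\mathcal F^{(i)}_m$. The sums $f_q=\sum_i\mathcal F_q^{(i)}$ are strongly convex and have Lipschitz gradients. For a weight $\theta$ in the probability simplex $\Delta\subset\mathbb R^m$, we consider the problem

$$\text{minimize } f_\theta(x):=\sum_{q=1}^m\theta_qf_q(x)\ \text{ subject to } x\in\mathcal C:=\bigcap_{i=0}^I Fix(\mathcal S^{(i)}).\tag{1.1}$$

Let $z(\theta)$ be its solution and $V(\theta)$ its optimal value.

Broadcast incremental algorithms go back to Iiduka and Hishinuma [10]. In each round, user 0 sends a point to several subnetworks, whose members process it in turn and report back. Liu, Petruşel, Qin and Yao [12] proposed a version with two objectives, in which a user applies

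$$x\mapsto\lambda_n(\mathrm{Id}-\mu\beta_n\nabla\mathcal F_2^{(i)})\mathcal S^{(i)}x+(1-\lambda_n)(\mathrm{Id}-\nu\alpha_n\nabla\mathcal F_1^{(i)})x.\tag{1.2}$$

Their Theorem 1 asserts norm convergence to $z(\frac12,\frac12)$, and their Remark 5 proposes the case of $m$ objectives for further study.

However, (1.2) gives the objectives the weights $(1-\lambda_n)\nu\alpha_n$ and $\lambda_n\mu\beta_n$, whose ratio may drift under the hypotheses of [12]. Example 1 below shows that the iterates can then travel back and forth along the curve $z(\theta)$, so the theorem fails as stated. Computing this whole curve is useful in itself, since the storage problem of [12] has a free weight between revenue and welfare. We therefore ask how many rounds are needed to solve (1.1) for all weights at once.

Put $\operatorname{res}(x)=\max_i\|x-\mathcal S^{(i)}x\|$. We call $x$ an *$(\varepsilon,\delta)$-solution for $\theta$* if

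$$\operatorname{res}(x)\le\varepsilon\quad\text{and}\quad f_\theta(x)\le V(\theta)+\delta.$$

An *$(\varepsilon,\delta)$-front* is a map $X:\Delta\to\mathcal H$ that assigns such a solution to every $\theta$. Two lines of earlier work bear on its cost.

(I) *One objective.* For a single mapping, anchored iterations reach residual $\varepsilon$ in $O(1/\varepsilon)$ steps [16, 11], and this order is optimal [15]. Several constraints can be treated by the outer approximation idea of Haugazeau [9]. Beck and Sabach [3] analyzed a method of this type for a strongly convex objective, and their argument leads to $O(\varepsilon^{-2})$ cuts.

(II) *Many weights.* For one-parameter problems, grids of order $\delta^{-1/2}$ are studied in [8, 14]. For convex problems with $m$ objectives, the outer approximation algorithm of [1] reaches accuracy $\delta$ in $O(\delta^{-(m-1)/2})$ iterations. These results count optimization subproblems. The total work along a solution path is bounded in [4, 7] for unconstrained problems.

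Solving (1.1) separately on such a grid takes $O(\varepsilon^{-2}\delta^{-(m-1)/2})$ rounds. We know of no better published bound for fixed point constraints, and of no lower bound on the number of evaluations of the mappings that accounts for all weights.

We find the exact order, without logarithmic factors. Let the data be normalized as in Assumption 1, fix $m$ and the condition number bound $\kappa\ge2$, let $\delta$ be small, and allow any dimension. The optimal number of rounds is

$$\Theta\big(\varepsilon^{-2}\delta^{-\max\{m-3,0\}/2}\big)\qquad\text{if } I\ge1\text{ and }\varepsilon^2\le\delta,\tag{1.3}$$

$$\Theta\big(\varepsilon^{-1}\delta^{-(m-1)/2}\big)\qquad\text{if } I=0,\ m\ge2\text{ and }\varepsilon\le\delta.\tag{1.4}$$

The constants depend neither on $I$ nor on the subnetworks. For $\delta=\varepsilon$ the orders are as follows.

| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
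| one mapping | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-(m+1)/2}$ |
| two or more mappings | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-(m+1)/2}$ |

The usual warm start argument does not give (1.3), because an $(\varepsilon,\delta)$-solution may be far from $\mathcal C$. We show instead that a slow warm start certifies that the previous point has value well below the optimum, so that this point serves a whole ball of weights. A space-filling curve turns these certificates into a bound on the total cost. The threshold $m=3$ appears because a curve with Hölder exponent $1/2$ can fill a square but not a cube. For the lower bounds, we hide many shifts in one mapping and prove that working on them in superposition saves at most a constant factor.

Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 returns to the algorithm and the storage model of [12].

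## 2. Preliminaries

If $\mathcal S$ is nonexpansive, $p\in Fix(\mathcal S)$ and $a=x-\mathcal Sx$, then $\|x-a-p\|\le\|x-p\|$. Equivalently,

$$\langle a,x-p\rangle\ge\tfrac12\|a\|^2.\tag{2.1}$$

The first lemma follows from [2, Theorem 18.15], applied to $\frac12\|\cdot\|^2-\alpha f$.

**Lemma 1.** *If $\nabla f$ is 1-strongly monotone and $\kappa$-Lipschitz and $0<\alpha\le1/\kappa$, then $\mathrm{Id}-\alpha\nabla f$ is $(1-\alpha)$-Lipschitz.*

The Peano curve maps $[0,1]$ onto $[0,1]^d$ and has Hölder exponent $1/d$; see [13]. Composing it with a Lipschitz map of the cube onto $\Delta$ gives the next lemma.

**Lemma 2.** *For every integer $d\ge\max\{1,m-1\}$ there are $\Gamma=\Gamma(d,m)\ge1$ and a surjection $\gamma:[0,1]\to\Delta$ such that $\|\gamma(t)-\gamma(t')\|_1\le\Gamma|t-t'|^{1/d}$.*

Random rotations are a standard way to reduce adaptive methods to Krylov spaces; see [5, 6, 17]. We use the following form.

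**Lemma 3.** *Let $O$ be a Haar distributed orthogonal matrix. Reveal finitely many values $Ou$ and $O^\top w$ at adaptively chosen vectors, and let $\mathcal E$ be the span of the vectors $u$ and $O^\top w$. Given the revealed values, $O|_{\mathcal E^\perp}$ is a uniformly distributed isometry onto $(O\mathcal E)^\perp$.*

*Proof.* Given the image of a fixed unit vector $u$ under a uniformly distributed isometry, its restriction to $u^\perp$ is again uniform. The same holds for the inverse isometry. Apply this conditionally at each step. □

The last lemma is an elementary case of the structure of backward shift invariant subspaces of a Hardy space. Polynomials $\phi(\zeta)=\sum_lc_l\zeta^l$ with coefficients in a Euclidean space carry the norm $\|\phi\|^2=\sum_l\|c_l\|^2$. Standard basis vectors are denoted by $e_j$.

**Lemma 4.** *Let $W_0$ be the space of constant polynomials, and let $W_k=W_{k-1}+\mathbb R\,\zeta\phi_k$ with $\phi_k\in W_{k-1}$ for $1\le k\le n$. Then, for $0\le r\le1$,*

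$$\sum_j\ \max_{\phi\in W_n,\ \|\phi\|=1}\langle\phi(r),e_j\rangle^2\le\dim W_n.$$

*Proof.* Let $\mathcal B\phi=(\phi-\phi(0))/\zeta$. By induction, $\mathcal BW_k\subset W_{k-1}$ for $k\ge1$. Take an orthonormal basis of $W_n$ consisting of constants and of vectors $\psi\in W_k\ominus W_{k-1}$. Each basis vector $\psi=\sum_ic_i\zeta^i$ satisfies

$$\sum_i\langle c_i,c_{i+l}\rangle=\langle\psi,\mathcal B^l\psi\rangle=0\qquad(l\ge1).$$

Hence $\|\psi(\zeta)\|=1$ on the complex unit circle, and $\|\psi(r)\|\le1$ by the maximum principle. The left-hand side of the claimed inequality equals $\sum_\psi\|\psi(r)\|^2$. □

## 3. Algorithms and their complexity

**Assumption 1.** For some known $\kappa\ge2$, the following hold.

(i) Each $\nabla f_q$ is 1-strongly monotone and $\kappa$-Lipschitz, and $\|\nabla f_q(0)\|\le1$.

(ii) Each $\mathcal S^{(i)}$ is nonexpansive, and $\mathcal C$ contains a point of norm at most 1.

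The constants 1 are a normalization. If the modulus of strong convexity is $\mu$, and $R$ bounds $\operatorname{dist}(0,\mathcal C)$ and all $\|\nabla f_q(0)\|/\mu$, one measures lengths in units of $R$ and values in units of $\mu R^2$.

In a round of our algorithms, user 0 broadcasts $x$ and $\theta$. The users of each subnetwork pass along a partial sum of their weighted gradients at $x$ and the longest displacement $x-\mathcal S^{(i)}x$ seen so far. Thus user 0 learns $\nabla f_\theta(x)$ and a displacement $a(x)$ of norm $\operatorname{res}(x)$. Define

$$H(x)=\{p:\langle a(x),x-p\rangle\ge\tfrac12\|a(x)\|^2\},\qquad Q(y,g)=\{p:\langle g,p-y\rangle\ge0\}.$$

By (2.1), $\mathcal C\subset H(x)$. Every point of $H(x)$ is at distance at least $\operatorname{res}(x)/2$ from $x$.

We call $(y,g)$ a *valid pair* if $\mathcal C\subset Q(y,g)$. Its *error* and *slack* are

$$E_\theta(y,g)=\|g-\nabla f_\theta(y)\|,\qquad\sigma(y,g)=\min_{p\in\mathcal C}\Big\{\langle g,p-y\rangle+\tfrac14\|p-y\|^2\Big\}\ge0.$$

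The slack does not depend on $\theta$. Set $B=3\kappa^2$.

**Lemma 5.** *Let Assumption 1 hold, and let $(y,g)$ be a valid pair with error $E=E_\theta(y,g)$ and slack $\sigma$.*

*(i) If $p\in Q(y,g)$ and $D=\|p-y\|$, then $f_\theta(p)-f_\theta(y)\ge D^2/2-ED\ge-E^2/2$.*

*(ii) $\sigma-E^2\le V(\theta)-f_\theta(y)\le3\kappa\sigma+E^2$.*

*(iii) If $E\le1$, then $\|\nabla f_q(y)\|\le B$ for all $q$, $\sigma\le3B^2$, and $E_{\theta'}(y,g)\le E+B\|\theta'-\theta\|_1$ for all $\theta'\in\Delta$.*

*Proof.* For any $p$, with $D=\|p-y\|$, strong convexity and smoothness give

$$\langle g,p-y\rangle-ED+\tfrac12D^2\le f_\theta(p)-f_\theta(y)\le\langle g,p-y\rangle+ED+\tfrac\kappa2D^2.$$

This proves (i). For (ii), use $ED\le E^2+D^2/4$ and $2\kappa+1\le3\kappa$, and minimize over $p\in\mathcal C$.

For (iii), take $z\in\mathcal C$ with $\|z\|\le1$. Since $\langle g,y-z\rangle\le0$,

$$\|y-z\|^2\le\langle\nabla f_\theta(y)-\nabla f_\theta(z),y-z\rangle\le(E+1+\kappa)\|y-z\|.$$

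Hence $\|y-z\|\le\kappa+2\le B$ and $\|\nabla f_q(y)\|\le1+\kappa(\kappa+3)\le B$. The bound on $E_{\theta'}$ follows. Taking $p=z$ gives $\sigma\le(B+1)B+B^2/4\le3B^2$. □

Our first algorithm treats one weight. It is an inexact, warm started form of the two half-space methods of [9, 3]. All its projections are onto intersections of at most two half-spaces and have closed forms. Put

$$\tau=\frac{\varepsilon}{8},\qquad\chi=\frac{\tau^2}{12\kappa^3}.$$

**Algorithm 1** The algorithm for one weight

**procedure** DESCEND$(\theta,P,x)$

1. Compute $x^+=Proj_P(x-\nabla f_\theta(x)/\kappa)$, using one round.
2. If $\kappa\|x^+-x\|\le\tau$, return the pair $\big(x^+,\ \nabla f_\theta(x)+\kappa(x^+-x)\big)$.
3. Set $x\leftarrow x^+$ and go to step 1.

**procedure** SOLVE$(\theta,y,g)$

1. Set $(y,g)\leftarrow$ DESCEND$(\theta,Q(y,g),y)$.
2. Compute $a(y)$, using one round. If $\operatorname{res}(y)\le\varepsilon$, return $(y,g)$.
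3. Set $(y,g)\leftarrow$ DESCEND$(\theta,Q(y,g)\cap H(y),y)$ and go to step 2.

**Lemma 6.** *Under the hypotheses of Lemma 5, SOLVE$(\theta,y,g)$ returns a valid pair $(y',g')$ with $\operatorname{res}(y')\le\varepsilon$ and $E_\theta(y',g')\le\tau$. The number $n$ of its rounds satisfies*

$$\chi n\le\sigma+\tfrac12(E^2+\tau^2).\tag{3.1}$$

*Proof.* Consider DESCEND$(\theta,P,x)$ with $P\supset\mathcal C$ closed and convex. By Lemma 1 it iterates a contraction with constant $1-1/\kappa$, so it returns some pair $(\bar y,\bar g)$. The projection inequality gives $\bar y\in P\subset Q(\bar y,\bar g)$, so the pair is valid. If $\bar x$ is the iterate preceding $\bar y$, then

$$\bar g-\nabla f_\theta(\bar y)=(\kappa\,\mathrm{Id}-\nabla f_\theta)\bar y-(\kappa\,\mathrm{Id}-\nabla f_\theta)\bar x.$$

By Lemma 1 and the stopping rule, the error is at most $\tau$.

The fixed point of the contraction is within $\tau$ of $\bar y$. With $D=\|\bar y-x\|$, the first step therefore has length at most $2(D+\tau)$, and all steps together have length at most $2\kappa(D+\tau)$. Every step but the last is longer than $\tau/\kappa$. Thus the call and the residual test after it use at most

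$$2+2\kappa^2(1+D/\tau)\le\kappa^2(4+3D/\tau)\tag{3.2}$$

rounds.

Let $(y_0,g_0),(y_1,g_1),\dots$ be the pairs produced within SOLVE. Since $y_0\in Q(y,g)$ and $y\in Q(y,g)\subset Q(y_0,g_0)$, we have $\langle g_0-g,y_0-y\rangle\le0$. Strong monotonicity then gives $\|y_0-y\|\le E+\tau$. By (3.2), the first call and test cost at most

$$\kappa^2(7+3E/\tau)\le\kappa^2(9+2E^2/\tau^2).$$

For the later calls, $y_{k+1}\in H(y_k)$ implies $D_k:=\|y_{k+1}-y_k\|\ge\varepsilon/2=4\tau$. Hence (3.2) is at most $\kappa^2D_k^2/\tau^2$. Lemma 5 (i) yields

$$f_\theta(y_{k+1})-f_\theta(y_k)\ge\tfrac14D_k^2,\qquad f_\theta(y_0)\ge f_\theta(y)-\tfrac12E^2,\qquad f_\theta(y_k)\le V(\theta)+\tfrac12\tau^2.$$

Summing and using Lemma 5 (ii), we obtain $\sum_kD_k^2\le12\kappa\sigma+6E^2+2\tau^2$. So the procedure terminates, and

$$n\le\kappa^2\tau^{-2}(12\kappa\sigma+8E^2+11\tau^2).$$

Since $\kappa\ge2$, this implies (3.1). □

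Inequality (3.1) also bounds the unknown slack from below by the observed running time. The next algorithm uses this to skip weights. Let $d=\max\{2,m-1\}$, take $\gamma$ and $\Gamma$ from Lemma 2, and put

$$\ell=(8B\Gamma)^d\delta^{1-d/2},\qquad\theta(t)=\gamma(t/\ell)\quad(0\le t\le\ell).$$

**Algorithm 2** The broadcast incremental sweep

1. Compute $(y^1,g^1)=$ SOLVE$(\theta(0),0,0)$, and let $n_1$ be its number of rounds. Set $t_1=0$, $w_1=\delta$, $x^1=y^1$ and $j=2$.
2. Set $t_j=t_{j-1}+w_{j-1}$. If $t_j>\ell$, go to step 6.
3. Compute $(y^j,g^j)=$ SOLVE$(\theta(t_j),y^{j-1},g^{j-1})$, and let $n_j$ be its number of rounds.
4. If $\chi n_j\ge w_{j-1}$, set $w_j=\chi n_j$ and $x^j=y^{j-1}$ (a *long step*). Otherwise set $w_j=\delta$ and $x^j=y^j$.
5. Set $j\leftarrow j+1$ and go to step 2.
6. For $\theta\in\Delta$, take the least $t$ with $\theta(t)=\theta$, and define $X(\theta)=x^j$, where $t_j\le t<t_{j+1}$.

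**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon^2\le\delta\le1$. For any number of users and any division into subnetworks, Algorithm 2 returns an $(\varepsilon,\delta)$-front in at most*

$$4\ell/\chi=C(m,\kappa)\,\varepsilon^{-2}\delta^{-\max\{m-3,0\}/2}$$

*rounds.*

*Proof.* The pair $(0,0)$ is valid. By Lemma 6, every $(y^j,g^j)$ is valid, has error at most $\tau$ at $\theta(t_j)$, and satisfies $\operatorname{res}(y^j)\le\varepsilon$. By induction, $w_j\ge\delta$, so there is a last stage $J$.

Since $d\ge2$, the choice of $\ell$ gives

$$B\|\theta(t)-\theta(t')\|_1\le\frac{\sqrt\delta}{8}\Big(\frac{|t-t'|}{\delta}\Big)^{1/d}\le\frac18\max\{|t-t'|,\delta\}^{1/2}.$$

As $\tau\le\sqrt\delta/8$, Lemma 5 (iii) shows that

$$E_{\theta(t)}(y^j,g^j)^2\le\tfrac1{16}\max\{|t-t_j|,\delta\}\qquad(0\le t\le\ell).\tag{3.3}$$

Write $\sigma_j=\sigma(y^j,g^j)$. From (3.1) and (3.3),

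$$\chi n_j\le\sigma_{j-1}+\tfrac1{16}w_{j-1}\qquad(2\le j\le J).\tag{3.4}$$

We first check the objective values. Let $t\in[t_j,t_{j+1})\cap[0,\ell]$. If stage $j$ is not a long step, then $t-t_j<\delta$. Lemma 5 (ii) and (3.3) give $f_{\theta(t)}(y^j)\le V(\theta(t))+\delta/16$.

If stage $j$ is a long step, then $w_j=\chi n_j\ge w_{j-1}$. Hence $\sigma_{j-1}\ge15w_j/16$ by (3.4), while $t-t_{j-1}\le2w_j$. Therefore

$$V(\theta(t))-f_{\theta(t)}(y^{j-1})\ge\sigma_{j-1}-\tfrac18w_j\ge0.$$

Thus $X$ is an $(\varepsilon,\delta)$-front.

It remains to count the rounds. The pair $(0,0)$ has slack at most $1/4$ and error at most 1, so $\chi n_1\le2\le\ell$. For $2\le j<J$, step 4 gives $\chi n_j\le w_{j-1}+w_j$. By (3.4) and Lemma 5 (iii),

$$\chi n_J\le3B^2+w_{J-1}\le\ell+w_{J-1}.$$

Since $\sum_{j<J}w_j=t_J\le\ell$, we conclude that $\chi\sum_jn_j\le4\ell$. □

**Remark 1.** The mappings enter the proof only through (2.1). Theorem 1 therefore also holds for quasi-nonexpansive mappings.

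For a single mapping, the Mann type step (1.2) is itself sufficient, provided the weights are placed inside one gradient.

**Theorem 2.** *Let Assumption 1 hold with $I=0$ and $m\ge2$, and let $0<\varepsilon,\delta\le1$. A deterministic method returns an $(\varepsilon,\delta)$-front in at most $C'(m,\kappa)\,\varepsilon^{-1}\delta^{-(m-1)/2}$ rounds.*

*Proof.* For $0<\alpha\le1/\kappa$, iterate

$$Ux=\tfrac12\mathcal S^{(0)}x+\tfrac12(x-\alpha\nabla f_\theta(x)).$$

By Lemma 1, $U$ is a contraction with constant $1-\alpha/2$. With $g=(\mathcal S^{(0)}x-x)/\alpha$, the pair $(x,g)$ is valid by (2.1), and its error is $E=2\|x-Ux\|/\alpha$. Hence $\lceil2/\alpha\rceil$ iterations at least halve $E$.

Take $\gamma,\Gamma$ from Lemma 2 with $d=m-1$. Start from $x=0$, $\theta=\gamma(0)$ and $\alpha=1/\kappa$, where $E\le2\kappa+1$. Iterate until $E\le1$, then halve $\alpha$. This doubles $g$, so the new error is at most $2+B$ by Lemma 5 (iii). Repeat until $E\le1$ holds with $\varepsilon/(4B)<\alpha\le\varepsilon/(2B)$. The costs are bounded by a geometric series with sum $O_\kappa(1/\varepsilon)$.

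Keep this $\alpha$. Whenever $E\le1$, we have $\operatorname{res}(x)=\alpha\|g\|\le\alpha(B+1)\le\varepsilon$.

Let $J=\lceil(2B\Gamma/\sqrt\delta)^{m-1}\rceil$. For $j=0,\dots,J-1$, iterate with $\theta=\gamma(j/J)$ until $E\le\sqrt\delta/2$. By Lemma 5, the resulting point has error at most $\sqrt\delta$, and is an $(\varepsilon,\delta)$-solution, for all weights in $\gamma([j/J,(j+1)/J])$. Stage 0 costs $O(\alpha^{-1}\log(2/\delta))$ rounds, and each later stage costs $O(1/\alpha)$. Since $m\ge2$, the bound follows. □

## 4. Lower bounds

We now allow a much larger class of methods. An *$N$-round method* is any measurable, possibly randomized, procedure that evaluates each $\mathcal S^{(i)}$ at most $N$ times, at adaptively chosen points, and then returns a map $X:\Delta\to\mathcal H$. It knows the objectives completely, and its memory and communication are unrestricted. This covers every broadcast incremental scheme with one evaluation of each mapping per round.

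**Theorem 3.** *For each $m\ge1$ there is $c_m>0$ with the following property. Let $\varepsilon>0$ and $\delta\le10^{-11}$, and suppose that either*

*(a) $I\ge1$, $\varepsilon^2\le\delta$ and $N\le c_m\,\varepsilon^{-2}\delta^{-\max\{m-3,0\}/2}$, or*

*(b) $I=0$, $\varepsilon\le\delta$ and $N\le c_m\,\varepsilon^{-1}\delta^{-(m-1)/2}$.*

*Then there is a Euclidean space $\mathcal H$ such that every $N$-round method, on some data satisfying Assumption 1 with $\kappa=2$, returns an $(\varepsilon,\delta)$-front with probability at most $1/10$.*

*Proof.* We treat both cases together, with the following parameters.

| | $\eta$ | $s$ | $\beta$ | $b$ |
|---|---|---|---|---|
| (a), $m\le2$ | $1/16$ | $64\varepsilon/\eta$ | $1$ | $0$ |
| (a), $m\ge3$ | $12800\sqrt\delta$ | $64\varepsilon/\eta$ | $1$ | $0$ |
| (b) | $6\sqrt\delta$ | $144\sqrt\varepsilon$ | $\varepsilon/\delta$ | $1/2$ |

In every case $6\sqrt\delta\le\eta\le1/16$, $s\le1/200$ and $0<\beta\le1$. Put $r=\sqrt{1-s^2}\ge1/2$.

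Choose points $v_1,\dots,v_M$ with nonnegative coordinates on the sphere of radius $1/(4\sqrt m)$ in $\mathbb R^m$, at mutual distances at least $3\eta$. A volume argument allows $M\ge c'_m\eta^{-(m-1)}$ for some $c'_m>0$. By the table, it suffices to prove the assertion whenever

$$N<2^{-14}M/s^2.\tag{4.1}$$

Let $\Lambda$ be a large integer, fixed in Step 4. We write points of

$$\mathcal H=\mathbb R^m\times\mathbb R^M\times(\mathbb R^M)^{\Lambda+1}\times\mathbb R$$

as $x=(v,y,h,t)$, where $h=(h_0,\dots,h_\Lambda)$.

*Step 1. The mappings.* Define linear maps

$$\iota y=(y,0,\dots,0),\qquad Zh=(0,h_0,\dots,h_{\Lambda-1}),$$

$$Gy=(sr^ly)_{l=0}^{\Lambda},\qquad Lh=\sum_{l<\Lambda}sr^lh_l+\frac{r^\Lambda}{s}h_\Lambda.$$

Since $\sum_{l<\Lambda}s^2r^{2l}+r^{2\Lambda}=1$, we have $LG=\mathrm{Id}$ and $\|G\|\le1$. The Cauchy–Schwarz inequality gives $\|Lh\|^2\le\|Zh\|^2+\|h_\Lambda\|^2/s^2$, and therefore

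$$s^2\|Lh\|^2+r^2\|Zh\|^2\le\|h\|^2.\tag{4.2}$$

Set

$$\mathcal S(v,y,h,t)=\Big(v,\ \ r^2y+s^2Lh,\ \ s\,\iota y+rZh,\ \ (1-\beta)t+\sqrt\beta\,rs\|y-Lh\|\Big).$$

To see that $\mathcal S$ is nonexpansive, let $(v,y,h,t)$ denote the difference of two arguments. By convexity of the square, the squared difference of the last components of their images is at most $t^2+r^2s^2\|y-Lh\|^2$. Moreover,

$$\|r^2y+s^2Lh\|^2+\|s\,\iota y+rZh\|^2+r^2s^2\|y-Lh\|^2=\|y\|^2+s^2\|Lh\|^2+r^2\|Zh\|^2.$$

Nonexpansiveness now follows from (4.2). The third component of the equation $\mathcal Sx=x$ is equivalent to $h=Gy$, so

$$Fix(\mathcal S)=\{(v,y,Gy,0):v\in\mathbb R^m,\ y\in\mathbb R^M\}.$$

For an orthogonal map $O$ of $(\mathbb R^M)^{\Lambda+1}$, let $\tilde O(v,y,h,t)=(v,y,Oh,t)$. User 0 holds $\mathcal S^{(0)}=\tilde O\mathcal S\tilde O^\top$. In case (a), user 1 holds the projection onto the hyperplane $\{t=0\}$, and any further users hold the identity. In both cases $\mathcal C=\tilde O\,Fix(\mathcal S)$, which contains 0.

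*Step 2. The objectives.* Let $K$ be the convex hull of the points $k_j=(v_j,2\eta e_j)\in\mathbb R^m\times\mathbb R^M$. Define

$$f_q(x)=\tfrac12\|(v,y)-(e_q/2,0)\|^2+\tfrac12\operatorname{dist}((v,y),K)^2+\tfrac12\|h\|^2+\tfrac12t^2+bt,$$

and divide $f_q$ equally among the users. Its gradient is 1-strongly monotone and 2-Lipschitz. Since $\|k_j\|\le1/3$, we have $\|\nabla f_q(0)\|^2\le(5/6)^2+b^2\le1$. Thus Assumption 1 holds, and the objectives do not depend on $O$.

We test the method at the weights $\theta^j=v_j/\|v_j\|_1$. Put $u_j=(\theta^j/2,0)$. As $\|\theta^j\|\ge1/\sqrt m$, we have $\theta^j/2=\rho_jv_j$ with $\rho_j\ge2$. For $l\ne j$,

$$\langle u_j-k_j,k_l-k_j\rangle=-\tfrac12(\rho_j-1)\|v_l-v_j\|^2+4\eta^2\le0.$$

Hence $Proj_Ku_j=k_j$. It follows that

$$\Psi_j=\tfrac12\|\cdot-u_j\|^2+\tfrac12\operatorname{dist}(\cdot,K)^2$$

is minimized at $(u_j+k_j)/2$, which has the form $(\bar v_j,\eta e_j)$. Up to an additive constant, $f_{\theta^j}(x)$ equals

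$$\Psi_j(v,y)-\min\Psi_j+\tfrac12\|h\|^2+\tfrac12t^2+bt.$$

At the point of $\mathcal C$ with $v=\bar v_j$ and $y=\frac23\eta e_j$, this expression is at most $\eta^2/9+2\eta^2/9=\eta^2/3$.

*Step 3. A property of every solution.* Let $(v,y,Oh,t)$ be an $(\varepsilon,\delta)$-solution for $\theta^j$. We claim that

$$h\ne0\quad\text{and}\quad\langle Lh,e_j\rangle\ge\|h\|/16.\tag{4.3}$$

Step 2 and the strong convexity of $\Psi_j$ give

$$\|y-\eta e_j\|^2+\|h\|^2+2bt\le\tfrac23\eta^2+2\delta.\tag{4.4}$$

The last component of the residual of $\mathcal S^{(0)}$ gives

$$\beta t\ge\sqrt\beta\,rs\|y-Lh\|-\varepsilon.\tag{4.5}$$

In case (a), user 1 forces $|t|\le\varepsilon$, so $\|y-Lh\|\le4\varepsilon/s=\eta/16$.

In case (b), inserting (4.5) into (4.4) yields

$$\|y-\eta e_j\|^2+\|h\|^2+\frac{rs}{\sqrt\beta}\|y-Lh\|\le\tfrac23\eta^2+3\delta=\tfrac34\eta^2.$$

Since $\eta\sqrt\beta=6\sqrt\varepsilon$, we again get $\|y-Lh\|\le9\eta\sqrt\varepsilon/s=\eta/16$.

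In both cases $\|y-\eta e_j\|^2+\|h\|^2\le\frac34\eta^2\le(\frac78\eta)^2$. Hence $\|h\|\le\eta$ and $\langle y,e_j\rangle\ge\eta/8$. So $\langle Lh,e_j\rangle\ge\eta/16$, which proves (4.3).

*Step 4. The vectors that a method can reach.* Let $O$ be Haar distributed. By averaging, it suffices to bound the success probability of each deterministic method. We may assume that it evaluates $\mathcal S^{(0)}$ exactly $N$ times. We treat $X(\theta^1),\dots,X(\theta^M)$ as $M$ further queries. Put $n=N+M$ and $\nu=M(\Lambda+1)$, and write the third component of the $k$th query as $Oh^k$. We require $\Lambda>2n$.

We reveal $O$ on increasing subspaces $\mathcal E_k$, beginning with $\mathcal E_0=\iota\mathbb R^M$. At query $k$, choose a unit vector $w\perp O\mathcal E_{k-1}$ such that $Oh^k\in O\mathcal E_{k-1}+\mathbb Rw$. Reveal $O^\top w$, which determines $h^k$. Then reveal $OZh^k$, and let

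$$\mathcal E_k=\mathcal E_{k-1}+\mathbb R\,O^\top w+\mathbb R\,Zh^k.$$

The revealed values determine the answer to the query, and hence the next query.

By Lemma 3, $O^\top w$ is conditionally uniform on the unit sphere of $\mathcal E_{k-1}^\perp$. We may therefore generate the process step by step, taking $O^\top w$ to be the normalized projection onto $\mathcal E_{k-1}^\perp$ of a fresh Gaussian vector $\xi_k\sim\mathcal N(0,\mathrm{Id}/\nu)$. Then $\xi_1,\dots,\xi_n$ are independent, and

$$\mathcal E_k=\mathcal E_{k-1}+\mathbb R\xi_k+\mathbb RZh^k,\qquad h^k\in\mathcal E_{k-1}+\mathbb R\xi_k.\tag{4.6}$$

Consider polynomials with coefficients $(y,c)\in\mathbb R^M\times\mathbb R^n$. Define a linear map $\Phi$ on them by

$$\Phi\big(\zeta^l(y,c)\big)=Z^l\Big(\iota y+\sum_{k=1}^nc_k\xi_k\Big).$$

Thus $\Phi(\zeta\phi)=Z\Phi\phi$. Let $W_0$ be the space of constants. By (4.6) and induction, there are $\phi_k\in W_{k-1}$ with $h^k=\Phi\phi_k$ such that the spaces $W_k=W_{k-1}+\mathbb R\,\zeta\phi_k$ satisfy $\mathcal E_k\subset\Phi W_k$. The polynomials in $W_n$ have degree at most $n$, and

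$$\dim W_n\le M+2n=3M+2N.\tag{4.7}$$

Now let $\Lambda\to\infty$ with $M,n,s$ fixed, and let $0\le l,l'\le n$. The vectors $Z^l\iota e_j$ are orthonormal. Their inner products with $Z^{l'}\xi_k$ have mean zero and variance at most $1/\nu$. The product $\langle Z^l\xi_k,Z^{l'}\xi_{k'}\rangle$ has variance at most $2/\nu$. Its mean is $1-lM/\nu$ if $(l,k)=(l',k')$, and zero otherwise. So the Gram matrix of all these vectors tends to the identity in probability.

In addition, $LZ^l\iota y=sr^ly$. Since $L$ has rank at most $M$ and norm at most $1/s$, we also have $\mathbb E\|LZ^l\xi_k\|^2\le M/(s^2\nu)$.

Let $\pi(y,c)=y$. We can therefore fix $\Lambda$, independently of the method, so that with probability at least $9/10$ every polynomial $\phi$ of degree at most $n$ satisfies

$$\|\phi\|\le2\|\Phi\phi\|,\qquad\|L\Phi\phi-s\,\pi\phi(r)\|\le\|\phi\|/64.\tag{4.8}$$

*Step 5. Counting dimensions.* Suppose that (4.8) holds and that the method succeeds at all the weights $\theta^j$. For each $j$, (4.3) shows that $\phi=\phi_{N+j}\in W_n$ is nonzero and that

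$$s\langle\pi\phi(r),e_j\rangle\ge\frac{\|\Phi\phi\|}{16}-\frac{\|\phi\|}{64}\ge\frac{\|\phi\|}{64}.$$

Lemma 4, (4.7) and $s\le1/200$ now give

$$M\le4096\,s^2(3M+2N)\le\tfrac12M+2^{13}s^2N.$$

This contradicts (4.1). The success probability is therefore at most $1/10$. □

Theorems 1, 2 and 3 together prove (1.3) and (1.4).

**Remark 2.** In case (a) only the mapping of user 0 is unknown. Taking $m=1$, we see that one nonexpansive mapping and one known hyperplane already force order $\varepsilon^{-2}$ evaluations.

## 5. Applications

We first give the example announced in the introduction.

**Example 1.** In [12, Algorithm 1], take $\mathcal H=\mathbb R$, $I=1$ and one subnetwork. Both users hold the identity mapping and the functions $\mathcal F_1^{(i)}(x)=x^2/2$ and $\mathcal F_2^{(i)}(x)=(x-1)^2/2$. In (1.2), let

$$\mu=\nu=1,\qquad\alpha_n=\beta_n=(n+2)^{-1/3},\qquad\lambda_n=\tfrac12+\tfrac14\sin\log(n+2).$$

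Then $\alpha_{n+1}^{-1}|\alpha_{n+1}^{-1}-\alpha_n^{-1}|=O(n^{-1/3})$ and $|\lambda_n-\lambda_{n-1}|=O(1/n)=o(\alpha_n^2)$. Thus Assumptions 1 and 2 of [12] hold. The algorithm reduces to $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\lambda_n$, whence

$$|x_{n+1}-\lambda_{n+1}|\le(1-\alpha_n)|x_n-\lambda_n|+o(\alpha_n).$$

Since $\sum_n\alpha_n=\infty$, it follows that $x_n-\lambda_n\to0$. Here $\lambda_n=z(1-\lambda_n,\lambda_n)$. The cluster set of $(x_n)$ is the interval $[1/4,3/4]$, whereas [12, Theorem 1] asserts convergence to $1/2$.

Approximate fronts do give norm convergence, for any number of objectives and uniformly in the weight. At equal weights, this treats the problem proposed in [12, Remark 5].

**Corollary 1.** *Let Assumption 1 hold, and let $X_k$ be $(\varepsilon_k,\delta_k)$-fronts with $\varepsilon_k,\delta_k\to0$, for instance those of Algorithm 2. Then $\sup_{\theta\in\Delta}\|X_k(\theta)-z(\theta)\|\to0$.*

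*Proof.* Let $\theta^k\to\theta$, put $z=z(\theta)$, and let $x_k$ be any $(\varepsilon_k,\delta_k)$-solution for $\theta^k$. From $f_{\theta^k}(x_k)\le f_{\theta^k}(z)+\delta_k$ we get

$$\tfrac12\|x_k-z\|^2\le\delta_k-\langle\nabla f_{\theta^k}(z),x_k-z\rangle.$$

So $(x_k)$ is bounded. By the demiclosedness principle [2], each weak cluster point $\bar x$ lies in $\mathcal C$, and hence $\langle\nabla f_\theta(z),\bar x-z\rangle\ge0$. Therefore $x_k\to z$. This applies to both $X_k(\theta^k)$ and $z(\theta^k)$, and also along subsequences. The compactness of $\Delta$ completes the proof. □

Finally, consider the storage allocation problem [12, Problem 1]. It maximizes $(1-\varpi)\mathcal W+\varpi\,\mathcal U^{(0)}$ over two prices, where $\mathcal W$ is the welfare and $\mathcal U^{(0)}$ is the operator's revenue. Assume that it is feasible and that the price sensitivities $a_i,b_i$ are positive.

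On the admissible box, supply and demand are affine. The constraints can then be written as boxes and a half-plane, and $-\mathcal W$ and $-\mathcal U^{(0)}$ agree with quadratics whose Hessians are $\operatorname{diag}(\sum b_i,\sum a_i)$ and twice this matrix. After normalization, Theorem 1 supplies $(\varepsilon,\varepsilon^2)$-solutions for every $\varpi\in[0,1]$ in $O(\varepsilon^{-2})$ rounds. The same holds if a third smooth, strongly convex criterion is added. Theorem 3 needs high dimension and makes no claim about this two-dimensional model.

## 6. Conclusion

For a fixed number of smooth, strongly convex objectives and a fixed condition number bound, we determined the dimension-free round complexity of solving (1.1) for all weights, in the ranges stated in (1.3) and (1.4). With two or more users, up to three objectives cost the same order as one, and each further objective costs a factor $\delta^{-1/2}$. Neither randomization nor the choice of subnetworks changes these worst-case orders. The best dependence on the condition number and the complexity in a fixed dimension remain open.
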